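# On stochastic extended iterative methods with adaptive two-sided scaling for least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Han, Su and Xie proved that their extended method with adaptive heavy ball momentum converges to the minimum norm least-squares solution with the same factor as the method without momentum. We add one search direction, which raises the cost of an iteration by a constant factor. The new method keeps their bound. It also attains the rate of accelerated Kaczmarz iteration on the augmented system under the best *two-sided* diagonal scaling in a prescribed range, and it learns this scaling itself. The rate holds in expectation up to polylogarithmic factors. For matrices of full rank it holds up to an absolute constant, with high probability, after an initial phase. On a family of stiff problems, the iteration bound falls from quadratic to polylogarithmic in the stiffness, which no choice of sampling probabilities achieves.

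## 1. Introduction

Weighted regression, interior point methods and high-contrast discretizations produce inconsistent systems
$$Ax=b,\qquad 0\ne A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,$$
whose rows differ greatly in size. We seek the minimum norm least-squares solution $x^*=A^\dagger b$.

The randomized extended Kaczmarz (REK) method [22] and its block versions [10] run two iterations side by side. One drives $z^k$ to $z^*=b-Ax^*$ using random sketches $T^\top A^\top z=0$. The other updates $x^k$ using random sketches $S^\top(Ax-b+z^{k+1})=0$. Zeng, Han, Su and Xie [21] added adaptive heavy ball momentum to both. Put
$$H=\mathbb E\frac{SS^\top}{\|A^\top S\|^2},\qquad \overline H=\mathbb E\frac{TT^\top}{\|AT\|^2},$$
$$\hat\rho_x=1-\sigma_{\min}^2(H^{1/2}A),\qquad \hat\rho_z=1-\sigma_{\min}^2(\overline H^{1/2}A^\top),\qquad \hat\rho=\max\{\hat\rho_x,\hat\rho_z\}.$$
Suppose that $\mathbb E[SS^\top]$ and $\mathbb E[TT^\top]$ are positive definite and that $S$ takes finitely many values. Their main theorem [21, Theorem 4.1] gives
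$$\mathbb E\|x^k-x^*\|^2\le\hat\rho^{\,k}\left(\|x^0-x^*\|^2+\frac{\gamma\,\|z^0-z^*\|^2}{\max\{|1-\hat\rho_x/\hat\rho_z|,\,1/k\}}\right).\tag{1.1}$$
Here $\gamma=\lambda_{\max}(H)/\Lambda_{\min}+\sigma_{\min}^{-2}(A)$, and $\Lambda_{\min}\le1$ is the minimum of $\sigma_{\min}^2(A^\top S)/\|A^\top S\|^2$ over $A^\top S\neq0$.

The factor $\hat\rho$ shows no acceleration, and it is sensitive to scaling. Changing the column probabilities amounts to rescaling the columns, so it cannot in general compensate for heavy rows. Rescaling the rows of $A$ would change $x^*$. The augmented system, however, can be scaled freely on both sides. We show that a nearly optimal scaling can be found almost as cheaply as the optimally scaled system can be solved.

### 1.1. Our contributions

1. We compute a two-sided diagonal scaling of any invertible matrix that minimizes the cost bound of accelerated Kaczmarz iteration within a factor $8$. Up to logarithms, the running time equals the *optimal* cost (Theorem 3.2 and Remark 3.3).
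2. We incorporate this procedure into the method of [21] and prove a convergence bound governed by the optimal scaling (Theorem 4.1). For matrices of full rank, it accelerates the factor $\hat\rho$ of every row and column sampling distribution at once (Corollary 4.2). It can be better than all these accelerated rates by an unbounded factor (Proposition 5.1).
3. We remove the finiteness assumption and the constant $\Lambda_{\min}$ from (1.1). This part also applies to the unmodified method of [21].

### 1.2. Related work

#### 1.2.1. Accelerated Kaczmarz methods

Accelerated coordinate descent [15, 1, 16] yields accelerated Kaczmarz methods, and we use it as a subroutine. For inconsistent systems, Xie, Qi and Han [19] obtained an accelerated row-action method whose parameters depend on $\sigma_{\min}(A)$. The randomized CGLS method [20] improves the coordinate descent bound by a factor that depends on the iterates. The a priori bounds of these methods depend on the given row scaling. Block projection methods [7] remove large outlying singular values by using factorizations, and their bounds are not comparable with ours.

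Scaling the augmented system is classical [2, 4], and Ivanov and Zhdanov [13] applied Kaczmarz iteration to its regularized form. Bobrovnikova and Vavasis [5] treated stiff problems with layered weights by a Krylov method.

#### 1.2.2. Diagonal scaling

Optimal Kaczmarz probabilities solve a semidefinite program [12]. The closest precursor of Theorem 3.2 is the work of Jambulapati et al. [14]. They find nearly optimal row scalings, or column scalings, in time $\operatorname{nnz}(A)$ times a polynomial in the optimal condition number and logarithms.

Two-sided scalings can be computed by convex optimization [6, 17]. Convexity in the logarithms of the scaling factors goes back to [18, 6], and [9] gives first-order methods. These approaches need semidefinite programming or inverses of the current, possibly ill-conditioned, matrix. The gradient of our potential needs only regularized solves. Random probing for scaling appears in [8], and spectral filtering through regularized solves appears in [11].

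### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|h\|_Q^2=h^\top Qh$, and $[l]=\{1,\dots,l\}$. The smallest nonzero singular value is $\sigma_{\min}$, and the number of nonzero entries is $\operatorname{nnz}$. Set
$$\sigma=\sigma_{\min}(A),\qquad\kappa=\|A\|_F/\sigma,\qquad N=m+n,\qquad\Delta(y)=\|A(y-x^*)\|^2.$$
The letters $C,c$ denote positive absolute constants that may change between occurrences. We count operations in exact arithmetic, with square roots, exponentials and random numbers at unit cost.

The quotients defining $H$ and $\overline H$ are zero when their denominators vanish. For infinite sampling spaces these matrices may be infinite. The factors $\hat\rho_x,\hat\rho_z$ remain defined, since they depend only on the bounded expectations $A^\top HA$ and $A\overline HA^\top$.

### 1.4. Organization

Section 2 introduces the scaled reformulation, and Section 3 learns the scaling. Section 4 contains the method and the main theorem. Section 5 treats a stiff example, and Section 6 concludes. The proofs are in the appendix.

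## 2. Scaled reformulation of the least-squares problem

The only spectral information we use is an upper bound on $\ln\kappa$.

**Assumption 2.1.** The integer $R$ satisfies $R\ge\ln(N\kappa^2)+2$. In particular, $R\ge3$.

Let $\alpha_i=e^{-i}\|A\|_F$ for $i\in[R]$. For $\alpha>0$ define
$$M_\alpha=\begin{bmatrix}\alpha I&A\\A^\top&-\alpha I\end{bmatrix}.$$
Since $M_\alpha^2=\operatorname{diag}(AA^\top,A^\top A)+\alpha^2I$, all singular values of $M_\alpha$ are at least $\alpha$. Each row of $M_\alpha$ involves one row or one column of $A$.

For $y\in\operatorname{Range}(A^\top)$, let $d=(A^\top A+\alpha^2I)^{-1}A^\top(b-Ay)$ be the iterated Tikhonov step. For all positive diagonal matrices $D_1,D_2$,
$$D_1M_\alpha D_2\,\xi=D_1\begin{bmatrix}0\\A^\top(b-Ay)\end{bmatrix}\quad\Longleftrightarrow\quad D_2\xi=\begin{bmatrix}Ad\\-\alpha d\end{bmatrix}.\tag{2.1}$$
Thus the scaling affects the cost of finding $d$ but not $d$ itself.

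### 2.1. The cost of a scaling

Let $M\in\mathbb R^{N\times N}$ be invertible, with $\nu_i$ nonzero entries in row $i$. Define
$$w(M)=\sum_i\nu_i\|M_{i,:}\|,\qquad\Gamma(M)=\frac{w(M)}{\sigma_{\min}(M)},\qquad\Gamma_R(M)=\min_{D_1,D_2}\Gamma(D_1MD_2).$$
The minimum is over diagonal matrices with diagonal entries in $[e^{-R},e^R]$. Multiplying $M$ by a nonzero scalar does not change $\Gamma$. Every row norm is at least the smallest singular value, so $\Gamma_R(M)\ge\operatorname{nnz}(M)$.

The following consequence of [1, 15] identifies $\Gamma$ as the cost per digit of accelerated Kaczmarz iteration.

**Lemma 2.2.** Let $B\in\mathbb R^{N\times N}$ be invertible, $W\ge\max\{w(B),\operatorname{nnz}(B)\}$, and $Q=BB^\top+\beta I$ with $\beta\in\{0,1\}$. Given $g$ and $t\ge1$, a randomized algorithm returns a vector $h$ in at most $CWt$ operations. If $Q\succeq I$, then
$$\mathbb E\|h-Q^{-1}g\|_Q^2\le e^{-2t}\|Q^{-1}g\|_Q^2.$$

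### 2.2. Updating a candidate solution

Let $B=D_1M_\alpha D_2$ with $w(B)=W\ge\operatorname{nnz}(B)$, where the diagonal entries of $D_2$ lie in $[e^{-R},e^R]$.

> **Stage I** (input $y\in\operatorname{Range}(A^\top)$).
> 1. Apply Lemma 2.2 with $\beta=0$ and $t=7R$ to the right-hand side $g$ of the system in (2.1), obtaining $h$.
> 2. Let $\zeta$ consist of the first $m$ entries of $D_2B^\top h$.
> 3. Return $y^+=y+\alpha^{-2}A^\top(b-Ay-\zeta)$.

Stage I costs at most $CWR$ operations, and $y^+$ always lies in $\operatorname{Range}(A^\top)$.

**Lemma 2.3.** If $\alpha=\alpha_i\le\sigma$ and $\sigma_{\min}(B)\ge1$, then
$$\mathbb E\,\Delta(y^+)\le\frac{\alpha^2}{\alpha^2+\sigma^2}\,\Delta(y).$$

## 3. Adaptive two-sided scaling

Fix an invertible $M\in\mathbb R^{N\times N}$ and a budget $W\ge\operatorname{nnz}(M)$. In this section we use only that $R\geq\max\{3,\ln N+2\}$. For $\theta=(u,v)\in\mathbb R^{2N}$, let $U=\operatorname{diag}(u)$, $V=\operatorname{diag}(v)$, and
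$$B=B(\theta)=\frac{W}{w(e^UMe^V)}\,e^UMe^V.$$
Then $w(B)=W$, and we want $\sigma_{\min}(B)\ge1$. When writing $B=D_1MD_2$ we take $D_2=e^V$.

Put $q=3R$ and
$$f(r)=\sum_{l=q}^{2q-1}\binom{2q-1}{l}r^l(1-r)^{2q-1-l},$$
$$Z=f\big((I+BB^\top)^{-1}\big),\qquad Z'=f\big((I+B^\top B)^{-1}\big).$$
These filters retain the singular directions with singular value below $1$ and suppress those with singular value above $4$.

A *left probe* is a vector $\xi$, computed from a fresh standard Gaussian vector $g$, with $\mathbb E\|\xi-Zg\|^2\le16^{-2q}$. A *right probe* is defined with $Z'$ in place of $Z$.

**Lemma 3.1.** For every $\theta$, a left or right probe can be computed in at most $CWq^2$ operations.

Define two probability vectors by
$$a_i=\frac{\nu_i\|B_{i,:}\|}{W},\qquad a'_j=\sum_ia_i\frac{B_{ij}^2}{\|B_{i,:}\|^2}.$$
They measure each row's and each column's share of the work. The algorithm raises a scaling factor when its share of the slowly converging directions exceeds its share of the work.

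> **Algorithm 1** (input $M,W$). Set $\theta=0$ and $J=2^{17}q^2R^2$.
> 1. Repeat $6qJ$ times:
>    - Let $\pi$ be the average of the entrywise squares of $J$ independent left probes. Define $\pi'$ likewise from right probes.
>    - Set $\hat g=(\|\pi\|_1a-\pi,\ \|\pi'\|_1a'-\pi')$.
>    - Replace $\theta$ by $(1-1/J)\theta-(R/J)\operatorname{sign}(\hat g)$.
> 2. Draw $q$ further independent left probes. *Accept* $B(\theta)$ if all have norm at most $1/16$. Otherwise *reject* it.

Step 1 is a Frank–Wolfe iteration on the box $\|\theta\|_\infty\le R$.

### 3.1. Convergence analysis

**Theorem 3.2.** Algorithm 1 uses at most $CWR^{11}$ operations and $O(N)$ additional memory. Moreover:

- (a) The probability that it accepts a matrix with $\sigma_{\min}(B)<1$ is at most $64^{-R}$.
- (b) If $W\ge4\Gamma_R(M)$, it rejects with probability at most $\frac12e^{-R}$.

**Remark 3.3.** Let $M=M_{\alpha_i}$ and $W_j=2^j(2\operatorname{nnz}(A)+N)=2^j\operatorname{nnz}(M)$. Since
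$$\operatorname{nnz}(M)\le\Gamma_R(M)\le\Gamma(M)\le\sqrt2\,e^R\operatorname{nnz}(M),$$
some $j\in[3R]$ satisfies
$$4\Gamma_R(M)\le W_j\le8\Gamma_R(M).\tag{3.1}$$
Try $W_1,\dots,W_{3R}$ until the first acceptance. Except with probability $3R\,64^{-R}+\frac12e^{-R}\le e^{-R}$, this search takes at most $CR^{11}\Gamma_R(M)$ operations and returns $B$ with $\sigma_{\min}(B)\ge1$ and $w(B)\le8\Gamma_R(M)$.

## 4. Stochastic extended iterative method with adaptive scaling

### 4.1. Updating the additional direction

We maintain a candidate $y$, initially $x^0$. To *improve* $y$ means to apply Stage I to it and, on completion, to keep whichever of $y^+$ and the current candidate has the smaller residual. Since $\|b-Ay\|^2=\|z^*\|^2+\Delta(y)$, the value $\Delta(y)$ never increases.

The following tasks run in the background with independent random numbers. They read and replace the candidate by exchanging pointers.

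- Task $P_{ij}$, for $i\in[R]$ and $j\in[3R]$, repeats one cycle forever. It runs Algorithm 1 on $(M_{\alpha_i},W_j)$ and, if the result is accepted, improves $y$ once.
- Task $P_0$ performs the search of Remark 3.3 for $M_{\alpha_R}$. If a matrix is accepted, it improves $y$ repeatedly with that matrix.

### 4.2. Updating the iterates

> **Algorithm 2.** Choose $z^{-1}=z^0\in b+\operatorname{Range}(A)$, $x^{-1}=x^0\in\operatorname{Range}(A^\top)$, and an integer $\omega\ge N$. For $k=0,1,\dots$:
> 1. Advance $P_0$ by $\omega$ operations. Share another $\omega$ operations among the tasks $P_{ij}$, one at a time in a continuing cyclic order.
> 2. Draw $T_k$. Let $z^{k+1}$ be the point nearest to $z^*$ in
> $$z^k+\operatorname{Span}\{AT_kT_k^\top A^\top z^k,\ z^k-z^{k-1},\ b-Ay-z^k\}.$$
> 3. Draw $S_k$. Let $x^{k+1}$ be the point nearest to $A^\dagger(b-z^{k+1})$ in
> $$x^k+\operatorname{Span}\{A^\top S_kS_k^\top(Ax^k-b+z^{k+1}),\ x^k-x^{k-1},\ y-x^k\}.$$

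All sampling matrices are drawn independently. The first two directions in each span are those of [21, Algorithm 2].

The projections are computable as in [21]. Every direction in Step 2 is orthogonal to $z^*$. Every direction in Step 3 has the form $A^\top h$, where $h$ can be maintained along with it, and
$$\langle A^\top h,A^\dagger(b-z^{k+1})\rangle=\langle h,b-z^{k+1}\rangle.$$
Each projection therefore reduces to a $3\times3$ Gram system. An iteration costs $O(\omega)$ operations more than one of [21], and the additional memory is $O(R^2N)$.

### 4.3. Convergence analysis

Define
$$\Gamma_*=\min_{i\in[R]:\ \alpha_i\le\sigma}\Gamma_R(M_{\alpha_i}),\qquad\Gamma_\circ=\Gamma_R(M_{\alpha_R}).$$
Under Assumption 2.1 we have $\alpha_R\le\sigma$, so $\Gamma_*\le\Gamma_\circ$.

**Theorem 4.1.** Let $\mathbb E[SS^\top]$ and $\mathbb E[TT^\top]$ be positive definite. The sampling spaces may be infinite. For every system $Ax=b$ and every $k\ge1$, Algorithm 2 satisfies the following.

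(a) The bound (1.1) holds with $\gamma$ replaced by
$$\gamma_0=\sigma^{-2}+\min\{\lambda_{\max}(H),\sigma^{-2}\}.$$
This does not require Assumption 2.1, and it also holds for [21, Algorithm 2].

(b) Under Assumption 2.1,
$$\mathbb E\|x^k-x^*\|^2\le4\kappa^2\exp\left(-\frac{c\,\omega k}{R^{13}\,\Gamma_*}\right)\|x^0-x^*\|^2.$$

(c) Under Assumption 2.1, there is an event $\mathcal E$, not depending on $k$, with $\mathbb P(\mathcal E)\ge1-e^{-R}$ and
$$\mathbb E\big[\|x^k-x^*\|^2\,\big|\,\mathcal E\big]\le2\kappa^2\exp\left(2R^{11}-\frac{c\,\omega k}{\Gamma_\circ}\right)\|x^0-x^*\|^2.$$

To compare with (1.1), call a sampling matrix a *$p$-block* if it consists of at most $p$ columns of the identity, possibly rescaled. This covers REK and the block methods tested in [21]. For dense $A$, an iteration with blocks of size $p$ costs $\Theta(pN)$ operations, so we take $\omega=pN$.

**Corollary 4.2.** Let Assumption 2.1 hold, $\omega=pN$, and $r=\min\{m,n\}$.

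- (a) If $\operatorname{rank}(A)=r$, then for every pair of distributions on $p$-blocks,
$$\frac{\omega}{\Gamma_*}\ge\frac{\omega}{\Gamma_\circ}\ge c\sqrt{\frac pr\,(1-\hat\rho)}\ge c\,(1-\hat\rho).$$
- (b) For any rank, $\Gamma_*/\omega\le C(r+\sqrt r\,\kappa)/p$.

**Remark 4.3.** The quantities $\Gamma_*$ and $\Gamma_\circ$ do not depend on the sampling distributions. Part (a) may therefore be applied with the best distributions, whichever ones Algorithm 2 uses. If (1.1) requires $K$ passes over a dense matrix per digit, Theorem 4.1(c) requires $O(\sqrt K)$ after the initial phase.

**Remark 4.4 (REK).** With REK sampling, (1.1) requires order $\kappa^2$ iterations per digit. Theorem 4.1(b) requires $O(R^{13}(r+\sqrt r\,\kappa))$, for any rank. For rank-deficient matrices and other distributions, Theorem 4.1(a) can be the better bound. Algorithm 2 satisfies both.

## 5. A stiff example

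Let $n$ be even and $L\ge1$. Let $F_1\in\mathbb R^{(n/2)\times n}$ have orthonormal rows and columns of squared norm $1/2$. Let $F_2$ have $n$ orthonormal columns, and let $\Xi$ be diagonal with arbitrary diagonal entries in $[L,L^2]$. Put
$$A=\begin{bmatrix}\Xi F_1\\F_2\end{bmatrix}.$$
Then $\sigma=1$, and Assumption 2.1 holds with some $R=O(\ln(mL))$.

**Proposition 5.1.** For this matrix, every pair of distributions on $p$-blocks has $1-\hat\rho\le2p/(nL^2)$. In contrast, $\Gamma_\circ\le Cmn$.

Hence (1.1) requires order at least $nL^2/p$ iterations per digit. The case $p=1$ shows that $\|AE\|_F/\sigma_{\min}(AE)\ge L\sqrt{n/2}$ for every column scaling $E$. The standard bounds for accelerated coordinate descent and LSQR thus grow at least linearly in $L$, even with the best column scaling. Theorem 4.1(c) reduces the conditional mean squared error by a factor $\varepsilon$ within
$$O\left(\frac np\Big(\ln^{11}(mL)+\ln\frac1\varepsilon\Big)\right)$$
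iterations.

## 6. Concluding remarks

An extended method can converge at the rate of the best two-sided scaling of the augmented system without being given that scaling. The gain comes from the additional direction. We do not claim that the unmodified method of [21] is accelerated.

The result is theoretical. The constants and powers of $R$ are large, rounding errors are not analyzed, and no experiments are reported. Reducing the cost of Algorithm 1 is the main step towards a practical method.

## 7. Appendix. Proof of the main results

### 7.1. Proofs of Lemmas 2.2, 2.3 and 3.1

We use the following result of [1]. Let $\psi$ be $1$-strongly convex with coordinate smoothness constants $L_i$, and let $\mathcal S=\sum_i\sqrt{L_i}$. Accelerated coordinate descent, with coordinates drawn independently with probabilities $\sqrt{L_i}/\mathcal S$, satisfies
$$\mathbb E\psi(h^k)-\min\psi\le Ce^{-ck/\mathcal S}\big(\psi(h^0)-\min\psi\big).$$
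A step mixes two vectors by a fixed invertible $2\times2$ matrix and changes one coordinate. For $\psi(h)=\frac12h^\top Qh-g^\top h$, the implicit representation of [15] performs a step on coordinate $i$ in $O(\nu_i)$ operations.

**Proof of Lemma 2.2.** Suppose that $Q\succeq I$. We have
$$\psi(h)-\min\psi=\tfrac12\|h-Q^{-1}g\|_Q^2,\qquad1\le\sqrt{L_i}\le\|B_{i,:}\|+1.$$
For a suitable absolute constant $C_1\ge1$, running $\lceil C_1\mathcal St\rceil$ steps from $h^0=0$ gives relative mean squared error at most $\frac12e^{-2t}$.

Let $X$ be the sum of $\nu_i/W$ over the sampled coordinates. Its summands are independent and lie in $[0,1]$, and $\mathbb EX\le4C_1t$. Hence $\mathbb Ee^X\le e^{8C_1t}$, and $X>(8C_1+3)t$ with probability at most $e^{-3t}$.

Stop and return $0$ as soon as the running sum passes this threshold. This enforces the operation bound whether or not $Q\succeq I$. The relative mean squared error is at most $\frac12e^{-2t}+e^{-3t}\le e^{-2t}$. ∎

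**Proof of Lemma 2.3.** Let $\vartheta=\alpha^2/(\alpha^2+\sigma^2)$, so that $\frac12e^{-2R}\le\vartheta\le\frac12$. Since
$$y+d-x^*=\alpha^2(A^\top A+\alpha^2I)^{-1}(y-x^*),$$
we have $\Delta(y+d)\le\vartheta^2\Delta(y)$. The solution $\xi$ of (2.1) satisfies
$$\|D_2\xi\|^2=d^\top(A^\top A+\alpha^2I)d\le\Delta(y).$$
Lemma 2.2 gives $\mathbb E\|B^\top h-\xi\|^2\le e^{-14R}\|\xi\|^2$. The condition number of $D_2$ is at most $e^{2R}$, so
$$\mathbb E\|\zeta-Ad\|^2\le e^{-10R}\Delta(y).$$
Finally, $y^+=y+d-\alpha^{-2}A^\top(\zeta-Ad)$ and $\alpha^{-2}\|A\|^2\le e^{2R}$. Minkowski's inequality yields
$$\mathbb E\Delta(y^+)\le(\vartheta+e^{-3R})^2\Delta(y)\le(1.1\,\vartheta)^2\Delta(y)\le\vartheta\,\Delta(y).\qquad∎$$

**Proof of Lemma 3.1.** Let $Q=I+BB^\top$, and let $P$ be either $Q^{-1}$ or $(I+B^\top B)^{-1}=I-B^\top Q^{-1}B$. Both $\|h\|$ and $\|B^\top h\|$ are at most $\|h\|_Q$. Both $\|Q^{-1}g\|_Q$ and $\|Q^{-1}Bg\|_Q$ are at most $\|g\|$. Thus Lemma 2.2 approximates $Pg$ with root mean square error at most $e^{-t}\|g\|$.

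Apply this repeatedly to obtain $g_l\approx P^lg$ for a standard Gaussian $g$. Since $\|P\|\le1$, the root mean square errors satisfy
$$\epsilon_{l+1}\le\epsilon_l+e^{-t}(\epsilon_l+\sqrt N),\qquad\text{so}\qquad\epsilon_l\le\big((1+e^{-t})^l-1\big)\sqrt N.$$
The polynomial $f$ has degree less than $2q$, and the absolute values of its coefficients sum to at most $9^q$. As $\ln N\le q$, the choice $t=Cq$ gives error at most $16^{-q}$. There are fewer than $2q$ solves, each of cost at most $CWq$. ∎

### 7.2. Proof of Theorem 3.2

Define
$$\chi(s)=f\Big(\frac1{1+e^{2s}}\Big)^2,\qquad\varphi(s)=\int_s^\infty\chi(s')\,ds',\qquad\Phi(\theta)=\sum_{j=1}^N\varphi\big(\ln\sigma_j(B(\theta))\big).$$
The function $f$ is a binomial tail probability. It increases on $[0,1]$, with $f(1/2)=1/2$ and $f(r)\le\min\{1,(4r)^q\}$. After the substitution $r=(1+e^{2s})^{-1}$, each summand has logarithmic derivative at least $-4q$. Consequently
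$$0\le-\chi'\le8q\chi,\qquad\chi\le8q\varphi,\qquad\varphi(s)\le16^{-q}+\max\{\ln4-s,0\}.\tag{7.1}$$
The second inequality follows by integrating the first. The third uses $\chi(s)\le\min\{1,(4e^{-2s})^{2q}\}$. In particular,
$$\tau:=\operatorname{tr}Z^2=\operatorname{tr}Z'^2\le8q\Phi.$$

**Lemma 7.1.** The function $\Phi$ is convex, and
$$\nabla\Phi=(\tau a-\operatorname{diag}Z^2,\ \tau a'-\operatorname{diag}Z'^2).$$
If $\|h\|_\infty\le\delta\le1/(50q)$, then
$$\Phi(\theta+h)\le\Phi(\theta)+\langle\nabla\Phi(\theta),h\rangle+3000q^2\delta^2\,\Phi(\theta).\tag{7.2}$$

*Proof.* We first omit the normalization. For diagonal $K,K'$, let $B_t=e^{tK}Be^{tK'}$ and $G(t)=\sum_j\varphi(\ln\sigma_j(B_t))$. Write $\hat\chi(x)=\chi(\frac12\ln x)$, so that $Z^2=\hat\chi(BB^\top)$ and $Z'^2=\hat\chi(B^\top B)$.

The matrix $X=B_tB_t^\top$ satisfies $\dot X=KX+XK+2B_tK'B_t^\top$. The derivative of $\varphi(\frac12\ln x)$ is $-\hat\chi(x)/(2x)$. Therefore
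$$\dot G=-\operatorname{tr}\big(K\hat\chi(B_tB_t^\top)\big)-\operatorname{tr}\big(K'\hat\chi(B_t^\top B_t)\big).\tag{7.3}$$

In an eigenbasis, the derivative of a matrix function multiplies the perturbation entrywise by first divided differences [3, Theorem V.3.3]. Express $K$ and $K'$ in the left and right singular bases of $B$, respectively. Then
$$\ddot G(0)=\sum_{j,l}d_{jl}\Big[(\sigma_j^2+\sigma_l^2)(K_{jl}^2+K_{jl}'^2)+4\sigma_j\sigma_lK_{jl}K'_{jl}\Big],$$
where
$$d_{jl}=-\frac{\hat\chi(\sigma_j^2)-\hat\chi(\sigma_l^2)}{\sigma_j^2-\sigma_l^2}\ge0,$$
with $d_{jl}=-\hat\chi'(\sigma_j^2)$ when $\sigma_j=\sigma_l$. The bracket lies between $0$ and twice its first term.

Let $\chi_j=\chi(\ln\sigma_j)$. If $s=\ln(\sigma_l/\sigma_j)>0$, then (7.1) gives
$$d_{jl}(\sigma_j^2+\sigma_l^2)=(\chi_j-\chi_l)\coth s\le(\chi_j-\chi_l)(1+1/s)\le(1+8q)\chi_j.$$
By symmetry and continuity, the left side is always at most $9q(\chi_j+\chi_l)$. Hence
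$$0\le\ddot G(0)\le36q\big(\|K\|^2+\|K'\|^2\big)\tau.\tag{7.4}$$

The normalization subtracts $\ell(\theta)=\ln(w(e^UMe^V)/W)$ from every $u_i$. We have
$$\ell=\ln\sum_i\frac{\nu_i}{W}e^{\lambda_i},\qquad\lambda_i=u_i+\tfrac12\ln\sum_jM_{ij}^2e^{2v_j},$$
so $\nabla\ell=(a,a')$. Together with (7.3), this gives the gradient formula.

Along $\theta+th$ we have $|\dot\lambda_i|\le2\delta$ and $0\le\ddot\lambda_i\le2\delta^2$. The derivative $\ddot\ell$ is the variance of the $\dot\lambda_i$ plus the mean of the $\ddot\lambda_i$, both with weights $a_i$. Thus $|\dot\ell|\le2\delta$ and $0\le\ddot\ell\le6\delta^2$.

By the chain rule, $\ddot\Phi$ is the sum of $\tau\ddot\ell$ and a term of the form (7.4) with $\|K\|\le3\delta$ and $\|K'\|\le\delta$. Therefore
$$0\le\ddot\Phi\le366q\delta^2\tau\le3000q^2\delta^2\Phi.$$
This proves convexity. Also $\|\nabla\Phi\|_1\le4\tau\le32q\Phi$, so $\Phi(\theta+th)\le e^{32q\delta}\Phi(\theta)\le2\Phi(\theta)$ for $t\in[0,1]$. Taylor's theorem now gives (7.2). ∎

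**Proof of Theorem 3.2.** The algorithm uses $12qJ^2+q$ probes, and computing $a,a'$ costs $O(W)$ per step. By Lemma 3.1 the total cost is $O(Wq^3J^2)=O(WR^{11})$. The matrix $B$ is represented by its scaling factors and the probes are processed one at a time, so the memory is $O(N)$.

(a) Condition on the final $\theta$, and suppose that $\sigma_{\min}(B)<1$. Then $Z$ has an eigenvalue at least $1/2$. A standard normal variable lies in $[-1/4,1/4]$ with probability at most $0.2$, so $\mathbb P(\|Zg\|\le1/8)\le0.2$. Also
$$\mathbb P(\|\xi-Zg\|>1/16)\le256\cdot16^{-2q}\le0.05.$$
Each probe therefore passes with probability at most $1/4$. All $q$ pass with probability at most $4^{-q}=64^{-R}$.

(b) Let $\theta^\star$, with $\|\theta^\star\|_\infty\le R$, attain $\Gamma_R(M)$. Then $\sigma_{\min}(B(\theta^\star))=W/\Gamma_R(M)\ge4$. Since $\Gamma(M)\le e^{4R}\Gamma_R(M)$, we also have $\sigma_{\min}(B(0))\ge4e^{-4R}$. By (7.1),
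$$\Phi(\theta^\star)\le N16^{-q},\qquad\Phi(0)\le5NR.$$

Condition on the current $\theta$. The entry $(Zg)_i$ is centered Gaussian with variance $(Z^2)_{ii}$. Exact probes would thus give $\mathbb E\|\pi-\operatorname{diag}Z^2\|_1\le\sqrt{2/J}\,\tau$. Their inexactness adds at most
$$\mathbb E\Big[\|\xi-Zg\|\big(2\|Zg\|+\|\xi-Zg\|\big)\Big]\le3\sqrt N\,16^{-q}.$$
The same bounds hold for $\pi'$. Since $\sqrt{2/J}=1/(256qR)$,
$$\mathbb E\|\hat g-\nabla\Phi\|_1\le4\big(\sqrt{2/J}\,\tau+3\sqrt N\,16^{-q}\big)\le\frac{\Phi(\theta)}{8R}+12\sqrt N\,16^{-q}.$$

The point $\hat\theta=-R\operatorname{sign}(\hat g)$ minimizes $\langle\hat g,\cdot\rangle$ over the box. Convexity therefore gives
$$\langle\nabla\Phi(\theta),\hat\theta-\theta\rangle\le\Phi(\theta^\star)-\Phi(\theta)+2R\|\hat g-\nabla\Phi\|_1.$$
The iterates stay in the box, so (7.2) applies with $h=(\hat\theta-\theta)/J$ and $\delta=2R/J$. Its last term is at most $\Phi(\theta)/(4J)$. Hence the next iterate $\theta^+$ satisfies
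$$\mathbb E[\Phi(\theta^+)\mid\theta]\le\Big(1-\frac1{2J}\Big)\Phi(\theta)+\frac{25NR}{J}\,16^{-q}.$$
After $6qJ$ steps,
$$\mathbb E\Phi\le5NR\,e^{-3q}+50NR\,16^{-q}\le55NR\,16^{-q}.$$

A test probe satisfies $\mathbb E\|\xi\|^2\le2(8q\,\mathbb E\Phi+16^{-2q})$. By Markov's inequality and a union bound, the rejection probability is at most
$$256q\,\mathbb E\|\xi\|^2\le2^{18}q^2NR\,16^{-q}\le\tfrac12e^{-R}.$$
The last step uses $q=3R$, $N\le e^{R-2}$ and $R\ge3$. ∎

### 7.3. Proof of Theorem 4.1

By induction, $z^k-z^*\in\operatorname{Range}(A)$ and $x^k\in\operatorname{Range}(A^\top)$. Let $\Pi$ be the projection onto the affine set of Step 3, and let
$$v=A^\dagger(b-z^{k+1})-x^*=-A^\dagger(z^{k+1}-z^*).$$
As in [21], Pythagoras' theorem shows that every $x'$ in this affine set satisfies
$$\begin{aligned}\|x^{k+1}-x^*\|^2&=\|\Pi x^*-x^*\|^2+\|\Pi(x^*+v)-\Pi x^*\|^2\\&\le\|x'-x^*\|^2+\sigma^{-2}\|z^{k+1}-z^*\|^2.\end{aligned}\tag{7.5}$$

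(a) Let $\overline P=AT_kT_k^\top A^\top/\|AT_k\|^2$ and $P=A^\top S_kS_k^\top A/\|A^\top S_k\|^2$. Both lie between $0$ and $I$. Comparing $z^{k+1}$ with $z^k-\overline Pz^k$ gives
$$\|z^{k+1}-z^*\|^2\le\langle(I-\overline P)(z^k-z^*),z^k-z^*\rangle.$$
Hence $\mathbb E\|z^k-z^*\|^2\le\hat\rho_z^k\|z^0-z^*\|^2$.

Put $u=x^k-x^*$, and take $x'=x^k-P(u-v)$ in (7.5). Convexity of the square, in an eigenbasis of $P$, gives
$$\|x'-x^*\|^2=\|(I-P)u+Pv\|^2\le u^\top(I-P)u+v^\top Pv.$$
The expectation of $v^\top Pv$ over $S_k$ is at most $\min\{\lambda_{\max}(H),\sigma^{-2}\}\|z^{k+1}-z^*\|^2$. Therefore
$$\mathbb E\|x^{k+1}-x^*\|^2\le\hat\rho_x\,\mathbb E\|x^k-x^*\|^2+\gamma_0\hat\rho_z^{k+1}\|z^0-z^*\|^2.$$
Unroll this recursion and use
$$\sum_{j=0}^{k-1}\hat\rho_x^j\hat\rho_z^{k-j}\le\hat\rho^{\,k}\min\{k,|1-\hat\rho_x/\hat\rho_z|^{-1}\}.$$
If $\hat\rho_z=0$, the sum vanishes. Only the first direction of each span was used, so the argument also covers [21, Algorithm 2].

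For (b) and (c), compare instead with $b-Ay$ in Step 2 and with $x'=y$ in (7.5). This gives $\|z^{k+1}-z^*\|^2\le\Delta(y)$ and
$$\|x^{k+1}-x^*\|^2\le2\sigma^{-2}\Delta(y).\tag{7.6}$$
Initially, $\sigma^{-2}\Delta(x^0)\le\kappa^2\|x^0-x^*\|^2$.

(b) Choose $i$ attaining $\Gamma_*$, and choose $j$ as in (3.1). Given the past, each cycle of $P_{ij}$ accepts a matrix with $\sigma_{\min}(B)\ge1$ with probability at least $1-e^{-R}$. In that case Lemma 2.3 applies, since Stage I uses fresh random numbers. No task ever increases $\Delta(y)$.

The value $\Delta_l$ of $\Delta(y)$ at the end of the $l$-th cycle therefore satisfies
$$\mathbb E\Delta_{l+1}\le(\tfrac12+e^{-R})\,\mathbb E\Delta_l\le e^{-1/2}\,\mathbb E\Delta_l.$$
A cycle costs at most $CR^{11}\Gamma_*$ operations, and there are $3R^2$ tasks. So at least $\lfloor c\omega k/(R^{13}\Gamma_*)\rfloor$ cycles are complete when $x^k$ is computed. The claim follows from (7.6) and $2e^{1/2}\le4$.

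(c) Let $\mathcal E$ be the event that the search in $P_0$ succeeds as described in Remark 3.3. Then $\mathbb P(\mathcal E)\ge1-e^{-R}$. On $\mathcal E$, for an absolute constant $C_2$, the search costs at most $C_2R^{11}\Gamma_\circ$ operations and each later improvement costs at most $C_2R\Gamma_\circ$. At least
$$\frac{\omega k}{C_2R\Gamma_\circ}-R^{10}-1$$
improvements are thus complete when $x^k$ is computed.

Their random numbers are independent of $\mathcal E$. By Lemma 2.3, each multiplies the conditional expectation of $\Delta(y)$ by at most $\alpha_R^2/\sigma^2=e^{-2R}\kappa^2\le e^{-R}$. Now apply (7.6). ∎

### 7.4. Proofs of Corollary 4.2 and Proposition 5.1

If $A$ has full column rank and the $T$'s are $p$-blocks, then $\overline H$ is finite and diagonal, and
$$\operatorname{tr}(A\overline HA^\top)=\mathbb E\frac{\|AT\|_F^2}{\|AT\|^2}\le p.\tag{7.7}$$

**Proof of Corollary 4.2.** Normalize $\|A\|_F=1$.

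(a) Replacing $A$ by $A^\top$ changes $M_\alpha$ only by permutations and signs, and it exchanges the roles of $S$ and $T$. So assume $m\ge n$. By (7.7), $1-\hat\rho\le1-\hat\rho_z\le p/n$, which gives the last inequality of the statement.

Let $E=(\overline H/p+I)^{1/2}$ and $s=\sigma_{\min}(AE)$. Every column of $A$ has norm at least $\kappa^{-1}$, so
$$\|AE\|_F^2\le2,\qquad1\le E_{jj}\le\sqrt2\,\kappa,\qquad\max\Big\{\frac{1-\hat\rho_z}{p},\kappa^{-2}\Big\}\le s^2\le\frac2n.$$
With $\alpha=e^{-R}$, the matrix $D=\operatorname{diag}(I,(\alpha/s)E)$ has diagonal entries in $[e^{-2R},1]$. Thus $e^RD$ is an admissible scaling, and $\Gamma_\circ\le\Gamma(B)$ for
$$B=\frac s\alpha DM_\alpha D=\begin{bmatrix}sI&AE\\EA^\top&-\alpha^2E^2/s\end{bmatrix}.$$

By interlacing, $B$ has $m$ eigenvalues that are at least $s$. If its last diagonal block were zero, it would have the $n$ eigenvalues
$$\tfrac12\Big(s-\sqrt{s^2+4\sigma_j^2(AE)}\Big)\le-s/2.$$
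The negative definite block only lowers them. Hence $\sigma_{\min}(B)\ge s/2$.

The diagonal entries of $B$ are at most $s$ in absolute value, so
$$w(B)\le(n+1)\big(ms+\sqrt{2m}\big)+(m+1)\big(ns+\sqrt{2n}\big)\le Cm\sqrt n.$$
It follows that $\Gamma_\circ\le Cm\sqrt{np/(1-\hat\rho)}$, as required.

(b) For $i=\max\{1,\lceil\ln\kappa\rceil\}$ we have $\sigma/e\le\alpha_i\le\sigma$. The same estimate of the row norms gives
$$\Gamma_*\le\Gamma(M_{\alpha_i})\le C\big(mn+(n\sqrt m+m\sqrt n)\kappa\big)\le CN(r+\sqrt r\,\kappa).\qquad∎$$

**Proof of Proposition 5.1.** Let $v$ be uniform on the unit sphere of $\operatorname{Null}(F_1)$. Then $\|Av\|=1$, $A^\top Av=v$, and $\mathbb Ev_j^2=1/n$. Hence
$$1-\hat\rho_z\le\mathbb E\,v^\top\overline Hv=\frac{\operatorname{tr}\overline H}{n}.$$
Every column of $A$ has squared norm at least $L^2/2$, so (7.7) gives $\operatorname{tr}\overline H\le2p/L^2$. This proves the first claim.

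Let $\alpha=\alpha_R=e^{-R}\kappa$ and $D=\operatorname{diag}(\Xi^{-1},I,\alpha I)$. The diagonal entries of $D$ lie in $[e^{-R},1]$, and
$$B=\alpha^{-1}DM_\alpha D=\begin{bmatrix}\Xi^{-2}&0&F_1\\0&I&F_2\\F_1^\top&F_2^\top&-\alpha^2I\end{bmatrix}.$$
Its rows have norm at most $\sqrt3$, so $w(B)\le Cmn$.

Put $\beta=(1+\alpha^2)^{-1}\in[\frac12,1]$. The solution of $B(\xi_1,\xi_2,\xi_3)=(g_1,g_2,g_3)$ is
$$\xi_1=(\Xi^{-2}+\beta I)^{-1}\big(g_1-\beta F_1(F_2^\top g_2-g_3)\big),$$
$$\xi_3=\beta(F_1^\top\xi_1+F_2^\top g_2-g_3),\qquad\xi_2=g_2-F_2\xi_3.$$
Thus $\|B^{-1}\|\le C$, and $\Gamma_\circ\le\Gamma(B)\le Cmn$. ∎
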